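# Convexity or Amenability: When Local Information Suffices for Decentralized Online Optimization

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A team of agents on a network repeatedly minimizes a sum of adversarially chosen pairwise costs, and each agent uses only information from a bounded neighborhood. We determine when the regret per link can be made sublinear, uniformly in the size of the team. Suppose that decisions lie in an interval and that the possible costs include the linear ones and a penalty for disagreement. Then sublinear regret is attainable if and only if all the costs are convex or the networks are amenable, that is, can be cut into pieces of bounded radius by deleting a vanishing fraction of the links. If the agents share a public coin and face arbitrary individual costs, submodularity takes the place of convexity. Both statements follow from one theorem that covers every compact decision space, every Lipschitz cost class with a disagreement penalty, and every family of networks. The converse is quantitative and holds on each individual network. The same classification holds for single-stage team problems.**

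## I. Introduction

Consider a large network of decision-makers in which every link carries a cost that depends on the decisions at its two ends. The costs change unpredictably, and each agent sees only what has happened nearby. The team would like to do nearly as well as the best fixed profile of decisions. It would also like the amount of the network that each agent must watch to stay bounded as the network grows.

Raginsky, Kiarashi, and Willett [1] formulated this problem, building on the single-stage theory of Rusmevichientong and Van Roy [2]. For convex costs on a chain, they obtained $O(\sqrt T)$ regret over $T$ rounds with an information radius of order $T^{3/2}\log T$, regardless of the number of agents. They left other topologies for future work. Their proof uses three resources:

- *Convexity*, which controls the underlying online algorithm.
- *Geometry*, since a chain falls apart after a few cuts.
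- *Common randomness*, with which neighbors agree on the cuts.

This paper determines what each resource is needed for. We show that a local team can succeed in exactly two ways. Either the costs admit a *barycenter*, a way of averaging decisions under which Jensen's inequality holds, or the network can be cut into bounded pieces at negligible expense. In the first case, the team learns as fast as a single agent on every network. If neither condition holds, the regret is linear at every radius. Locally shared randomness gives no third possibility, while a public coin allows the barycenter to be random.

The main work is the converse. It must handle an arbitrary network, known to the agents in advance, together with an arbitrary cost class that has no barycenter. We show that a low-regret strategy can be used to improve any partition of the network: the number of cut links falls by a constant factor, up to an error governed by the regret, and the radius grows only additively. Iterating this step cuts the network into pieces.

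### A. Related work

For convex costs in Euclidean space, Zinkevich's subgradient method [3] can be run coordinate by coordinate with information from immediate neighbors. We do not claim this case of our upper bound as new. Work following [1] treats nonseparable convex objectives, with network-dependent regret [4], and convex networked problems with predictions [5]. Partitioning is a standard way to handle nonconvex costs on suitable graphs [2], [6]. These results give sufficient conditions for local methods to work.

The closest converse is due to Hutchcroft, Rospuskova, and Tamuz [7], and was sharpened by Peretz and Kraizberg [8]. They show that locally generated unbiased random bits can agree across almost all links only on amenable networks. That result concerns a single cost, namely disagreement. It requires the outputs to be unbiased, and the obstruction disappears if there is a public coin. We impose no symmetry on strategies, allow a public coin, and classify the cost classes.

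We borrow two ideas from these papers. From [7] we take the idea of choosing a "leader" for each agent by correlated sampling [9] from the influences on its output. From [8] we take the use of ordered sources and of Burkholder's inequality to lose only a logarithm. There, leaders keep agreeing neighbors together. Here they must also merge neighbors whose decisions are merely dependent.

On finite decision spaces, our random barycenters correspond to the symmetric fractional polymorphisms of valued constraint satisfaction. These characterize exactness of the basic linear programming relaxation [10] and govern the complexity of finite-valued problems [11]. Yoshida [12] proved that this relaxation determines the power of constant-time approximation algorithms. His lower bound constructs its own random networks, whereas ours holds on every prescribed network. Threshold rounding for submodular costs is well known [13], [14].

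### B. Notation

We write $[k]=\{1,\dots,k\}$. The decision space $(\mathsf A,d)$ is a compact metric space of diameter $1$. Its smallest $\varepsilon$-net has $N(\varepsilon)$ points, and $\mathcal P(\mathsf A)$ is its set of Borel probability measures. For continuous $f:\mathsf A^2\to\mathbb R$, the optimal transport cost is
$$\mathrm{OT}_f(\mu,\nu)=\min\Big\{\int f\,d\pi:\ \pi\text{ is a coupling of }\mu\text{ and }\nu\Big\}.$$
It is jointly convex in $(\mu,\nu)$. The space $\mathcal P(\mathsf A)$ is compact in the metric $\mathrm{OT}_d$. Finally, $h(u)=u(1+\log(1/u))$, with $h(0)=0$. This function is increasing and concave on $[0,1]$.

## II. The model

A *network* is a finite simple graph $G=(V,E)$ with at least one edge and no isolated vertices. We assume no bound on the degrees. Each edge has a fixed orientation $e=(v,w)$. Distances between agents are graph distances, and all agents know $G$.

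**Definition 1.** A *cost class* $\mathcal C$ is a set of functions $f:\mathsf A^2\to[0,1]$ that are $1$-Lipschitz in each argument. We require it to contain the zero function and a *disagreement penalty*, that is, a function $\rho$ with $\rho(a,b)=0$ if and only if $a=b$.

Examples of penalties on $[0,1]$ are $|a-b|$ and $(a-b)^2/2$. An *individual cost* is a function of this kind that depends only on its first argument. The convex class of [1] fits Definition 1 after rescaling and adding constants. A known regularizer can be absorbed into the costs.

The protocol is as follows.

> **Decentralized online optimization**
>
> Nature fixes costs $f_{e,t}\in\mathcal C$ for all $e\in E$, $t\in[T]$.
>
> For $t=1,\dots,T$:
> 1. Each agent $v$ chooses $U_{v,t}\in\mathsf A$ using its available information.
> 2. Each edge $e=(v,w)$ incurs the cost $f_{e,t}(U_{v,t},U_{w,t})$.

The *regret* of a strategy is the supremum, over Nature's choices, of
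$$\frac1{|E|}\Big[\mathbb E\sum_{t,\,e=(v,w)}f_{e,t}(U_{v,t},U_{w,t})-\min_{u\in\mathsf A^V}\sum_{t,\,e=(v,w)}f_{e,t}(u_v,u_w)\Big].$$

### A. Information and randomness

Each agent $v$ holds an independent random seed $W_v$. In the *local model*, as in [1], there is no other randomness. In the *public model*, all agents also see a random element $\omega$, independent of the seeds. We treat the two models together by taking $\omega$ to be constant in the local model. For each fixed choice of costs, decisions must be measurable in the seeds and $\omega$.

**Definition 2.** Under the *$r$-local information structure* $\mathbf I^r$, agent $v$ sees $\omega$, the seeds and past decisions of agents within distance $r$, and the past costs on edges with an endpoint within distance $r$. The infimum of the regret over such strategies is $\mathrm{Reg}_T^*(G,\mathbf I^r,\mathcal C)$.

A strategy has *range* $R$ if each $U_{v,t}$ is determined by $\omega$, the seeds within distance $R$ of $v$, and the past costs on edges with an endpoint within distance $R$ of $v$.

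Decisions can relay information, so the range may exceed $r$. By induction on $t$, every $\mathbf I^r$-strategy has range $rT$. The same is true if agents may also send arbitrary messages over distance $r$ after each round, so our lower bounds cover such protocols too.

## III. Problem formulation and main result

Let $\mathcal G$ be a family of networks. Call $(\mathcal G,\mathcal C)$ *locally learnable* if there are radii $r(T)$ such that
$$\sup_{G\in\mathcal G}\mathrm{Reg}_T^*(G,\mathbf I^{r(T)},\mathcal C)=o(T).$$
The characterization involves one property of the networks and one of the costs.

**Definition 3.** A partition of $V$ has *radius* $s$ if each of its blocks lies in a ball of radius $s$. Let $\kappa_G(s)$ be the smallest fraction of edges cut by such a partition. The family $\mathcal G$ is *amenable* if $\sup_{G\in\mathcal G}\kappa_G(s)\to0$ as $s\to\infty$.

This is the notion used in [7]. For bounded degrees it is also called hyperfiniteness. Chains, grids of fixed dimension, and bounded-degree planar graphs are amenable. Bounded-degree expanders of growing size are not.

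**Definition 4.** A *barycenter* for $\mathcal C$ is a family $(X_\mu)_{\mu\in\mathcal P(\mathsf A)}$ such that
$$\mathbb E f(X_\mu,X_\nu)\le \mathrm{OT}_f(\mu,\nu)\qquad\text{for all }f\in\mathcal C,\ \mu,\nu\in\mathcal P(\mathsf A).\tag{1}$$
In the local model, the $X_\mu$ must be deterministic points of $\mathsf A$. In the public model, they may be $\mathsf A$-valued random variables on a common probability space.

To state the rates, consider a single agent who chooses $\mu_t\in\mathcal P(\mathsf A)$, then sees a $1$-Lipschitz function $\lambda_t$, and pays $\int\lambda_t\,d\mu_t$. Let $\alpha_T$ be its minimax regret over deterministic rules. Put
$$\beta_T=\inf_{\varepsilon>0}\Big\{2\varepsilon T+2\sqrt{T\log N(\varepsilon)}\Big\}=o(T).$$
Exponential weights on a net [15] gives $2\alpha_T\le\beta_T$. Thus both quantities are $O(\sqrt T)$ for finite $\mathsf A$, and $O(\sqrt{T\log T})$ for subsets of Euclidean space.

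For $\mathsf A=[0,1]$ we have $\alpha_T\le\sqrt T$. Indeed, $\int\lambda\,d\mu=\lambda(0)+\int_0^1\lambda'(x)\mu((x,1])\,dx$, so projected gradient descent in $L^2$ applies with diameter and gradient bound $1$.

Finally, let
$$\psi(\delta)=h\big(\sup\{\mathbb E\,d(Y,Y'):\ \mathbb E\rho(Y,Y')\le\delta\}\big),$$
where the supremum is over pairs of $\mathsf A$-valued random variables. By compactness, for every $\eta>0$ there is $\Lambda\ge1$ with
$$d\le\eta+\Lambda\rho.\tag{2}$$
Hence $\psi(\delta)\to0$ as $\delta\to0$. If $\rho$ is at least a positive multiple of $d$, as it always is for finite $\mathsf A$, then $\psi(\delta)=O(\delta\log(1/\delta))$. Also $\psi(\delta)\ge\delta$ for $\delta\le1$: take a pair at distance $1$ with probability $\delta$, and equal otherwise.

**Theorem 1.** *In either model, $(\mathcal G,\mathcal C)$ is locally learnable if and only if $\mathcal C$ has a barycenter or $\mathcal G$ is amenable. If neither holds, there is $\delta_0>0$ such that*
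$$\sup_{G\in\mathcal G}\mathrm{Reg}_T^*(G,\mathbf I^r,\mathcal C)\ge\delta_0T\qquad\text{for all }r\text{ and }T.$$
*More precisely, the following hold for every network $G$ and horizon $T$.*

*(a) If $\mathcal C$ has a barycenter, then $\mathrm{Reg}_T^*(G,\mathbf I^r,\mathcal C)\le2\alpha_T$ for $r=T$. This holds already for $r=1$ in the local model, and also in the public model if $\mathsf A$ has no isolated points.*

*(b) For every $s$, $\mathrm{Reg}_T^*(G,\mathbf I^{2s},\mathcal C)\le T\kappa_G(s)+\beta_T$. Strategies of range $2s$ suffice.*

*(c) If $\mathcal C$ has no barycenter, there are constants $c,K>0$, depending only on $\mathsf A$ and $\mathcal C$, with the following property. If a strategy of range $R$ has regret at most $\delta T$, where $0<\delta\le1$, then*
$$\kappa_G\big(j(R+1)\big)\le\exp(-cj)+K\psi(\delta)\qquad\text{for all integers }j\ge0.\tag{3}$$

In the standard settings, the barycenter condition takes a familiar form. Recall that $f$ is *submodular* if $f(a,b)+f(a',b')\le f(a,b')+f(a',b)$ whenever $a\le a'$ and $b\le b'$.

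**Corollary 1.** *Let $\mathsf A\subset\mathbb R^m$ be compact and convex.*

*(i) Suppose that, for each coordinate $i$, $\mathcal C$ contains a strictly increasing and a strictly decreasing affine function of $a_i$. In the local model, $(\mathcal G,\mathcal C)$ is locally learnable if and only if every $f\in\mathcal C$ is convex or $\mathcal G$ is amenable.*

*(ii) Suppose that $\mathcal C$ contains all individual costs, and consider the public model. If $\mathsf A=[0,1]$, then $(\mathcal G,\mathcal C)$ is locally learnable if and only if every $f\in\mathcal C$ is submodular or $\mathcal G$ is amenable. If $\dim\mathsf A\ge2$, it is locally learnable if and only if $\mathcal G$ is amenable.*

In particular, adding any one nonconvex Lipschitz function to the class of [1] destroys local learnability, in the model of that paper, on every nonamenable family.

Parts (b) and (c) nearly match when $\rho$ dominates a multiple of $d$. A partition of radius $R$ that cuts a fraction $\delta$ of the edges gives regret $\delta T+\beta_T$ at range $2R$. Conversely, if there is no barycenter, regret $\delta T$ at range $R\ge1$ gives a partition of radius $O(R\log(1/\delta))$ that cuts a fraction $O(\delta\log(1/\delta))$. So, up to logarithms and the term $\beta_T$, cutting the network is the best method for every such class on every network.

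The disagreement penalty cannot be dropped from the hypotheses. On $\mathsf A=\{0,1\}$, consider the individual costs together with $f(a,b)=\mathbf 1\{a=b\}$. There is no random barycenter, since (1) fails when $\mu=\nu$ is uniform. On a bipartite expander, however, relabeling the decisions on one side makes all costs submodular, and the problem is learnable with a public coin.

Section IV gives the strategies and Section V the adversary. Section VI proves Theorem 1 and Corollary 1, and Section VII treats single-stage problems. We make no claims about computational efficiency. We also do not determine the exact regret for fixed $r$ on amenable networks, where (b) involves the radius $r$ and (c) the range $rT$.

## IV. The proposed strategies

### A. Learning with a barycenter

The agents learn distributions, with transport costs standing in for the true costs, and they play the barycenters of these distributions.

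We use Kantorovich duality [16, Thm. 5.10]. For $f\in\mathcal C$ and $\mu,\nu\in\mathcal P(\mathsf A)$, there are *potentials* $\lambda,\lambda':\mathsf A\to\mathbb R$ with
$$\lambda(a)+\lambda'(b)\le f(a,b),\qquad \int\lambda\,d\mu+\int\lambda'\,d\nu=\mathrm{OT}_f(\mu,\nu).\tag{4}$$
They can be chosen to satisfy $\lambda(a)=\min_b[f(a,b)-\lambda'(b)]$ and the symmetric identity, so both are $1$-Lipschitz. Fix one such pair for each $(f,\mu,\nu)$. Fix also a single-agent rule with regret at most $\alpha$, and give each agent a copy. In the public model, $\omega$ supplies the randomness of the barycenter.

> **Barycentric strategy**
>
> For $t=1,\dots,T$:
> 1. Agent $v$ obtains $\mu_{v,t}$ from its rule and plays $U_{v,t}=X_{\mu_{v,t}}$.
> 2. The endpoints of each $e=(v,w)$ compute the potentials $\lambda_{e,v,t},\lambda_{e,w,t}$ for $(f_{e,t},\mu_{v,t},\mu_{w,t})$.
> 3. Agent $v$ feeds its rule the loss $\frac1{\deg v}\sum_{e\ni v}\lambda_{e,v,t}$.

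Step 2 requires the neighbors' distributions. Section VI-A explains how to obtain them under $\mathbf I^r$.

**Lemma 1.** *For every $u\in\mathsf A^V$,*
$$\sum_{t,e}\mathrm{OT}_{f_{e,t}}(\mu_{v,t},\mu_{w,t})\le\sum_{t,e}f_{e,t}(u_v,u_w)+2|E|\alpha.$$
*Consequently, the barycentric strategy has regret at most $2\alpha$.*

*Proof.* By (4), the left side equals $\sum_v\sum_t\int\sum_{e\ni v}\lambda_{e,v,t}\,d\mu_{v,t}$. The single-agent guarantee bounds this by
$$\sum_v\Big[\sum_t\sum_{e\ni v}\lambda_{e,v,t}(u_v)+\alpha\deg v\Big].$$
Now apply the inequality in (4) on each edge. For the last claim, the $\mu_{v,t}$ are deterministic once the costs are fixed, so (1) applies. □

### B. Learning in blocks

**Lemma 2.** *A block of agents that share a seed and see all past costs on the $m$ edges inside the block can achieve expected total regret at most $m(2\varepsilon T+2\sqrt{T\log N(\varepsilon)})$ on those edges, for any $\varepsilon>0$.*

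*Proof.* We use entropic regularization of the edge marginals, in the manner of [17]. Restrict decisions to an $\varepsilon$-net of size $N$, at a loss of at most $2\varepsilon mT$. Let $Q$ be the polytope of vectors $(\pi_e)$ of edge marginals of distributions on profiles of the block. Expected costs are linear on $Q$.

Let $H$ denote entropy. The function $\sum_e(2\log N-H(\pi_e))$ takes values in $[0,2m\log N]$. By Pinsker's inequality it is $1$-strongly convex in the norm $(\sum_e\|\pi_e\|_1^2)^{1/2}$. Each cost vector has squared dual norm at most $m$.

For a $1$-strongly convex regularizer with values in $[0,D]$ and linear losses of squared dual norm at most $m$, follow-the-regularized-leader has regret at most $\sqrt{2DmT}$ [18]. Here this is $2m\sqrt{T\log N}$. All members of the block compute the same point of $Q$ and use the shared seed to sample a profile with those marginals. □

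## V. The planted adversary: construction and analysis

Throughout this section, $\mathcal C$ has no barycenter in the model under consideration. Nature will plant $k$ random profiles and choose costs that do not reveal their order. Each agent's decision is then a symmetric function of the planted profiles. Statistically independent agents who did as well as those profiles would define a barycenter. Low regret therefore forces dependence between neighbors, and we turn this dependence into a better partition.

### A. Tests

Let $S\subset\mathsf A$ be finite. A *test* is a triple $\theta=(f,x,y)$ with $f\in\mathcal C$ and $x,y\in S^k$. Write
$$\bar f(x,y)=\frac1k\sum_{i=1}^kf(x_i,y_i).$$
A map on $S^k$ is *symmetric* if rearranging the entries of its argument leaves its value unchanged.

**Lemma 3.** *There are a finite set $S$ with $|S|\ge2$, an integer $k\ge1$, a number $\gamma\in(0,1]$, and a finite set $\Theta_0$ of tests with the following property. For every symmetric map $m:S^k\to\mathsf A$, which may be random in the public model, some test in $\Theta_0$ satisfies*
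$$\mathbb Ef(m(x),m(y))\ge\bar f(x,y)+\gamma.$$

*Proof.* In the local model, the candidate barycenters form the compact product space $\mathsf A^{\mathcal P(\mathsf A)}$. In the public model, take as candidates the Radon probability measures on this product, which are compact in the weak-* topology.

For each $(f,\mu,\nu)$, the violation $\mathbb Ef(X_\mu,X_\nu)-\mathrm{OT}_f(\mu,\nu)$ is continuous in the candidate. Every candidate has some positive violation. By compactness, there are finitely many triples and a $\gamma\in(0,1]$ such that every candidate violates one of them by at least $2\gamma$.

Choose $S$ and $k$ so that each measure $\mu$ in these triples is within $\mathrm{OT}_d$-distance $\gamma/2$ of the empirical measure of some $x^\mu\in S^k$. Passing to these empirical measures changes each $\mathrm{OT}_f$ by at most $\gamma$. By Birkhoff's theorem, an optimal coupling of two $k$-point empirical measures is given by a permutation. So for each triple there is a rearrangement $y$ of $x^\nu$ with
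$$\bar f(x^\mu,y)\le\mathrm{OT}_f(\mu,\nu)+\gamma.$$
Put $(f,x^\mu,y)$ in $\Theta_0$.

Given $m$, set $X_\mu=m(x^\mu)$ for the finitely many measures involved, and let $X_\mu$ be a fixed point of $\mathsf A$ for all others. This candidate violates one of the triples by $2\gamma$, which proves the claim. □

Let $\Theta$ consist of $\Theta_0$, the tests $(\rho,y,y)$ for all $y\in S^k$, and one test with $f=0$. Put $q=|S|^k$. For $\theta=(f,x,y)$, let $O_\theta$ be the set of pairs obtained by applying the same permutation to $x$ and to $y$. Define the *excess*
$$g_\theta\big((x',a),(y',b)\big)=\mathbf 1\{(x',y')\in O_\theta\}\,\big(f(a,b)-\bar f(x,y)\big).$$
It takes values in $[-1,1]$ and is $1$-Lipschitz in each of $a$ and $b$.

The next lemma says that independent symmetric agents fail some test.

**Lemma 4.** *There is $\varepsilon\in(0,1)$ with the following property. Let $x\mapsto p_x$ and $x\mapsto p'_x$ be symmetric maps from $S^k$ to $\mathcal P(\mathsf A)$, depending measurably on $\omega$. Then some $\theta\in\Theta$ satisfies*
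$$\frac1{q^2}\sum_{x',y'}\mathbb E\iint g_\theta\big((x',a),(y',b)\big)\,p_{x'}(da)\,p'_{y'}(db)\ge8\varepsilon.\tag{5}$$

*Proof.* By symmetry, the left side of (5) equals
$$\frac{|O_\theta|}{q^2}\Big(\mathbb E\iint f\,dp_x\,dp'_y-\bar f(x,y)\Big).$$
Take $\Lambda$ from (2) with $\eta=\gamma/12$. We show that for some test the bracket is at least $\gamma/(12\Lambda)$. The lemma then holds with $8\varepsilon=\gamma/(12\Lambda q^2)$.

If no test $(\rho,y,y)$ achieves this, then (2) gives
$$\mathbb E\iint d(a,b)\,p_y(da)\,p'_y(db)\le\gamma/6\qquad\text{for all }y.\tag{6}$$

In the local model, (6) lets us choose a point $m(y)$, symmetrically in $y$, with $\int d(m(y),b)\,p'_y(db)\le\gamma/6$. The triangle inequality gives $\int d(a,m(y))\,p_y(da)\le\gamma/3$. For the test supplied by Lemma 3,
$$\iint f\,dp_x\,dp'_y\ge f(m(x),m(y))-\gamma/2\ge\bar f(x,y)+\gamma/2.$$

In the public model, draw $m(x)\sim p_x$ and $m'(x)\sim p'_x$, once for each rearrangement class of $x$, all independently given $\omega$. Apply Lemma 3 to the random symmetric map $m$. By (6),
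$$\mathbb E\iint f\,dp_x\,dp'_y=\mathbb Ef(m(x),m'(y))\ge\mathbb Ef(m(x),m(y))-\gamma/6\ge\bar f(x,y)+5\gamma/6.\qquad\square$$

### B. Construction

Fix $s\ge0$ and a partition of radius $s$ that cuts exactly $\kappa_G(s)|E|$ edges. Call the remaining edges *internal*. Give the blocks $B$ independent uniform *types* $\xi_B\in S^k$, independent of the seeds and of $\omega$. Write $\xi_v$ for the type of the block containing $v$.

To *apply* the test $\theta=(f,x,y)$ to a cut edge $(v,w)$ is to give that edge the cost $f$ if $(\xi_v,\xi_w)\in O_\theta$, and the cost $0$ otherwise.

For a random profile $U=(U_v)$, put $Z_v=(\xi_v,U_v)$ and
$$\Delta(U)=\frac1{|E|}\Big[\sum_{(v,w)\text{ internal}}\mathbb E\rho(U_v,U_w)+\sum_{(v,w)\text{ cut}}\max_{\theta\in\Theta}\mathbb Eg_\theta(Z_v,Z_w)\Big].$$
Every term is nonnegative, because $\Theta$ contains a test with $f=0$.

Against a given strategy, Nature proceeds as follows.

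> **Planted adversary**
>
> Draw the types once. For $t=1,\dots,T$:
> 1. Give every internal edge the cost $\rho$.
> 2. To every cut edge $(v,w)$, apply a test that maximizes $\mathbb Eg_\theta\big((\xi_v,U_{v,t}),(\xi_w,U_{w,t})\big)$.

The expectation in step 2 is over the types, the seeds, and $\omega$. It is determined by the strategy and the tests of earlier rounds. So the tests are deterministic, and the costs are a function of the types alone. Nature can therefore fix them before play begins.

**Lemma 5.** *The regret of the strategy is at least $\sum_{t=1}^T\Delta(U_t)$, where $U_t=(U_{v,t})_v$ is its profile in round $t$ against the planted adversary.*

*Proof.* For $i\in[k]$, let $u^i$ be the profile in which $v$ plays the $i$th entry of $\xi_v$. These profiles pay nothing on internal edges. On a cut edge with test $\theta$, their average cost is $\mathbf 1\{(\xi_v,\xi_w)\in O_\theta\}\bar f(x,y)$. The best fixed profile does at least as well as this average. Take expectations over the types. □

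### C. Analysis: improving the partition

**Theorem 2.** *There are $c\in(0,1)$ and $K'>0$, depending only on $\mathsf A$ and $\mathcal C$, with the following property. Let $U$ be a function of $\omega$ and of finitely many mutually independent sources, which are independent of $\omega$ and include the types. Let each source have a location in $V$. Suppose that:*

1. *each $Z_v$ depends only on $\omega$ and on sources located within distance $s'$ of $v$;*
2. *$U$ is unchanged when the same permutation of $[k]$ is applied to all the types;*
3. *$\Delta(U)\le\delta\le1$.*

*Then*
$$\kappa_G(s')\le(1-c)\,\kappa_G(s)+K'\psi(\delta).$$

*Proof.* *Step 1: finitely many features.* Take $\varepsilon$ from Lemma 4 and an $(\varepsilon/2)$-net $a_1,\dots,a_N$ of $\mathsf A$. The functions
$$\phi_i(a)=\frac{(\varepsilon-d(a,a_i))_+}{\sum_l(\varepsilon-d(a,a_l))_+}$$
sum to $1$ and are $L$-Lipschitz for some $L\ge1$. Put $M=qN$, and define the probability vector
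$$\Phi(x,a)=\big(\mathbf 1\{x=x'\}\phi_i(a)\big)_{x'\in S^k,\,i\in[N]}\in\mathbb R^M.$$
Let $\Gamma_\theta$ be the $M\times M$ matrix of the values of $g_\theta$ at the points $(x',a_i)$. Then
$$\big|g_\theta(z,z')-\Phi(z)^\top\Gamma_\theta\Phi(z')\big|\le2\varepsilon,\qquad\|\Gamma_\theta\|_{\rm op}\le M.\tag{7}$$
Write $\Phi_v=\Phi(Z_v)$.

*Step 2: influences and leaders.* Order the sources. Let $\mathcal F_j$ be generated by $\omega$ and the first $j$ sources, and let $D_jY=\mathbb E[Y|\mathcal F_j]-\mathbb E[Y|\mathcal F_{j-1}]$. Define
$$I_v(j)=\mathbb E\|D_j\Phi_v\|_2^2.$$
By independence, $I_v(j)=0$ unless source $j$ lies within distance $s'$ of $v$. Moreover,
$$\frac1{2N}\le\sum_jI_v(j)=\mathbb E\big\|\Phi_v-\mathbb E[\Phi_v|\omega]\big\|_2^2\le1.\tag{8}$$
The upper bound holds because $\Phi_v$ is a probability vector. For the lower bound, fix $x'$. The $N$ coordinates indexed by $x'$ sum to $\mathbf 1\{\xi_v=x'\}$, whose variance given $\omega$ is $q^{-1}(1-q^{-1})$. By Cauchy–Schwarz, their conditional variances sum to at least $1/N$ times this. Now sum over $x'$ and use $q\ge2$.

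For an edge $e=(v,w)$, put
$$J_e=\frac{\sum_j\min(I_v(j),I_w(j))}{\sum_j\max(I_v(j),I_w(j))}.$$
Lemma A.1 assigns to each agent a random source of positive influence, its *leader*, so that the endpoints of $e$ have the same leader with probability at least $J_e$. Grouping agents by leader gives a partition of radius $s'$. Hence
$$\kappa_G(s')\le\frac1{|E|}\sum_e(1-J_e).\tag{9}$$

*Step 3: internal edges are rarely cut.* Let $d_e=\mathbb E\,d(U_v,U_w)$ for an internal edge $e=(v,w)$. Since $\xi_v=\xi_w$, each coordinate of $\Phi_v-\Phi_w$ has expected absolute value at most $\min(1,Ld_e)$. By concavity, $h(\min(1,Ld_e))\le Lh(d_e)$. Applying Lemma A.2 to each coordinate and using (8), we get
$$1-J_e=\frac{\sum_j|I_v(j)-I_w(j)|}{\sum_j\max(I_v(j),I_w(j))}\le K_0\,h(d_e),\qquad K_0=12NML.\tag{10}$$

*Step 4: cut edges are often rejoined.* Let $e=(v,w)$ be a cut edge, and put $\chi_e=\max_\theta\mathbb Eg_\theta(Z_v,Z_w)$. Let $p_x$ be the law of $U_v$ given $\omega$ and $\xi_v=x$, and define $p'_x$ in the same way for $w$.

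Applying one permutation to all types preserves their joint law and, by assumption 2, leaves $U$ unchanged. So $p$ and $p'$ are symmetric. Take the test $\theta$ given by Lemma 4. By (5) and (7),
$$\mathbb E\big[\mathbb E[\Phi_v|\omega]^\top\Gamma_\theta\,\mathbb E[\Phi_w|\omega]\big]\ge6\varepsilon.$$
Martingale differences are orthogonal, so $\mathbb E[\Phi_v^\top\Gamma_\theta\Phi_w]$ differs from the left side by
$$\Big|\sum_j\mathbb E\big[(D_j\Phi_v)^\top\Gamma_\theta D_j\Phi_w\big]\Big|\le M\sum_j\sqrt{I_v(j)I_w(j)}\le2M\sqrt{J_e}.$$
For the last inequality, write each product as the minimum times the maximum, apply Cauchy–Schwarz, and note that the maxima sum to at most $2$ by (8).

Using (7) again and then the arithmetic–geometric mean inequality,
$$\chi_e\ge4\varepsilon-2M\sqrt{J_e}\ge2\varepsilon-\frac{M^2}{2\varepsilon}J_e.$$
Since $\chi_e\ge0$ and $2\varepsilon\le M^2$, it follows that
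$$1-J_e\le1-c+\chi_e,\qquad c=4\varepsilon^2/M^2<1.\tag{11}$$

*Step 5: summation.* Set $d_e=0$ on cut edges. Choose a uniformly random edge. Let $(Y,Y')$ be the decisions at its ends if it is internal, and a pair of equal points otherwise. Then $\mathbb E\rho(Y,Y')\le\Delta(U)\le\delta$. By Jensen's inequality,
$$\frac1{|E|}\sum_eh(d_e)\le h\big(\mathbb E\,d(Y,Y')\big)\le\psi(\delta).$$
Also $|E|^{-1}\sum_{e\text{ cut}}\chi_e\le\delta\le\psi(\delta)$. Substituting (10) and (11) into (9) proves the theorem with $K'=K_0+1$. □

## VI. Proof of Theorem 1

### A. Upper bounds

For (a), we must implement the barycentric strategy under $\mathbf I^r$. By induction, $\mu_{v,t}$ is determined by the past costs on edges lying within distance $t-1$ of $v$. With $r=T$, each agent can therefore compute its distributions by simulation. Lemma 1, with $\alpha\downarrow\alpha_T$, gives the bound.

For $r=1$, the agents encode their distributions in their decisions. Fix $\eta>0$ and a finite $\eta$-net $\mathcal M$ of $\mathcal P(\mathsf A)$. Rounding the outputs of a nearly optimal single-agent rule to $\mathcal M$ gives a rule with regret at most $\alpha_T+2\eta T$.

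Suppose that the barycenter takes its values in a compact set $\mathsf A'\subseteq\mathsf A$ without isolated points. Every ball of $\mathsf A'$ is then infinite, so we can choose pairwise disjoint finite $\eta$-nets $\mathsf A_\mu$ of $\mathsf A'$, one for each $\mu\in\mathcal M$. An agent whose distribution is $\mu$ plays a point of $\mathsf A_\mu$ nearest to $X_\mu$. Its neighbors recover $\mu$ from this decision and can carry out step 2 before the next round.

Each edge cost changes by at most $2\eta$, so the regret is at most $2\alpha_T+6\eta T$. Let $\eta\to0$.

If $\mathsf A$ has no isolated points, take $\mathsf A'=\mathsf A$. In the local model, $\rho\le d$ and (1) give $\rho(X_\mu,X_\nu)\le\mathrm{OT}_d(\mu,\nu)$. By (2), the map $\mu\mapsto X_\mu$ is continuous, so its image is compact and connected. Either the image has no isolated points and serves as $\mathsf A'$, or it is a single point and the strategy needs no information at all. This proves (a).

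For (b), take an optimal partition of radius $s$. The members of a block are within distance $2s$ of one another, so they can run the strategy of Lemma 2 with the seed of a designated member. Each cut edge adds at most $T$ to the unnormalized regret.

### B. Lower bound

Let a strategy of range $R$ have regret at most $\delta T$. Fix $s$ and run the planted adversary. By Lemma 5, some round $t$ has $\Delta(U_t)\le\delta$.

We check the other hypotheses of Theorem 2. The sources are the seeds and the types. Locate $W_v$ at $v$, and locate $\xi_B$ at the center of a ball of radius $s$ containing $B$. The costs on an edge depend only on the types at its ends. So $Z_v$ depends only on $\omega$, on seeds within distance $R$, and on the types of blocks that meet the ball of radius $R+1$ about $v$. Assumption 1 thus holds with $s'=s+R+1$.

A common permutation of the types preserves each event $(\xi_v,\xi_w)\in O_\theta$. It therefore preserves all costs and all decisions, which is assumption 2. Hence
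$$\kappa_G(s+R+1)\le(1-c)\kappa_G(s)+K'\psi(\delta)\qquad\text{for every }s\ge0.\tag{12}$$
Iterating from $\kappa_G(0)\le1$ gives (3) with $K=K'/c$.

### C. The dichotomy

If $\mathcal C$ has a barycenter, learnability follows from (a). If $\mathcal G$ is amenable, it follows from (b) with $s=T$.

Suppose that neither holds. Then $\kappa_0=\inf_s\sup_{G\in\mathcal G}\kappa_G(s)>0$. Choose $\delta_0\in(0,1]$ with $K\psi(\delta_0)<\kappa_0$.

If $\sup_G\mathrm{Reg}_T^*(G,\mathbf I^r,\mathcal C)<\delta_0T$ for some $r$ and $T$, then (3) holds for all $G\in\mathcal G$ with $R=rT$ and $\delta=\delta_0$. Thus $\kappa_0\le\exp(-cj)+K\psi(\delta_0)$ for every $j$, a contradiction. □

### D. Proof of Corollary 1

(i) Applying (1) to the affine costs shows that a deterministic barycenter must be the mean of $\mu$. For the mean, (1) says that $f$ satisfies Jensen's inequality for every probability measure on $\mathsf A^2$. This is equivalent to convexity.

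(ii) Suppose that a random barycenter exists. Applying (1) to the individual costs $\lambda$ and $1-\lambda$ shows that $X_\mu$ has law $\mu$. For an ordered pair $z=(a,a')$ of distinct points, let $\mu_z$ be uniform on $\{a,a'\}$, and let $\Omega_z$ be the event $\{X_{\mu_z}=a\}$, which has probability $1/2$.

Take another pair $z'=(b,b')$, and let $p$ be the probability of the symmetric difference of $\Omega_z$ and $\Omega_{z'}$. Then (1) reads
$$(1-p)P_f+p\,Q_f\le\min(P_f,Q_f),\tag{13}$$
where $P_f=f(a,b)+f(a',b')$ and $Q_f=f(a,b')+f(a',b)$.

For $z'$ near $z$ we have $P_\rho<Q_\rho$, so $p=0$. Hence $z\mapsto\Omega_z$ is locally constant up to null sets.

If $\mathsf A=[0,1]$, the set of pairs with $a<a'$ is connected. So $p=0$ for any two such pairs, and (13) says that $f$ is submodular. If $\dim\mathsf A\ge2$, then $(a,a')$ can be moved continuously to $(a',a)$ through pairs of distinct points. An event would then equal its complement up to a null set, so no barycenter exists.

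Conversely, on $[0,1]$ let $\omega$ be uniform and let $X_\mu$ be the $\omega$-quantile of $\mu$. The quantile coupling minimizes the expectation of every continuous submodular cost [19], so (1) holds for submodular classes. □

For finite $\mathsf A$, Lemma 3 shows that a random barycenter exists exactly when, for every $k$, some random symmetric map $m:\mathsf A^k\to\mathsf A$ satisfies $\mathbb Ef(m(x),m(y))\le\bar f(x,y)$ for all $f,x,y$. For finite classes with rational values, the case $k=2$ implies all the others [10]. The criterion of Theorem 1 in the public model is then a finite linear program.

## VII. Single-stage teams

In the single-stage problem of [2], the agents see nearby costs before they decide. Here a strategy of range $R$ chooses $U_v$ from $\omega$, the seeds within distance $R$, and the current costs on edges with an endpoint within distance $R$. Let $\mathrm{Loss}_R^*(G,\mathcal C)$ be the minimax expected excess cost per edge over the optimal profile.

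**Theorem 3.** *Let $\mathcal C$ be closed under convex combinations, and let $R\ge1$. In either model:*

*(a) If $\mathcal C$ has a barycenter, then $\mathrm{Loss}_R^*(G,\mathcal C)\le2\alpha_R/R$.*

*(b) In all cases, $\mathrm{Loss}_R^*(G,\mathcal C)\le\kappa_G(\lfloor R/2\rfloor)$.*

*(c) If $\mathcal C$ has no barycenter, then (3) holds whenever $\mathrm{Loss}_R^*(G,\mathcal C)<\delta\le1$.*

*Hence $\sup_{G\in\mathcal G}\mathrm{Loss}_R^*(G,\mathcal C)\to0$ as $R\to\infty$ if and only if $\mathcal C$ has a barycenter or $\mathcal G$ is amenable.*

*Proof.* For (a), each agent simulates $R$ rounds of the barycentric strategy with the costs held fixed, and plays the barycenter of $R^{-1}\sum_t\mu_{v,t}$. The bound follows from (1), convexity of $\mathrm{OT}_f$, and Lemma 1. For (b), optimize exactly within each block.

For (c), fix a strategy whose worst-case loss is $\delta'<\delta$. Fix $s$, and take the partition and types of Section V-B. Give internal edges the cost $\rho$. The agents now react to the tests, so we choose the tests by a fixed-point argument.

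Let $\nu=(\nu_e)$ assign a distribution on $\Theta$ to each cut edge. For each such edge, independently draw $n$ tests from $\nu_e$, and give the edge the average of the $n$ costs that they prescribe. This cost belongs to $\mathcal C$.

The law of the types and decisions is a finite mixture whose weights are polynomial in $\nu$. So each $\mathbb E_\nu g_\theta(Z_v,Z_w)$ is continuous in $\nu$. By Kakutani's theorem, there is a $\nu$ for which every $\nu_e$ is supported on maximizers of $\theta\mapsto\mathbb E_\nu g_\theta(Z_v,Z_w)$.

Use this $\nu$, and let $\hat\nu_e$ be the empirical distribution of the tests drawn for $e$. The expected excess on $e$ over the average planted profile is
$$\mathbb E\sum_\theta\hat\nu_e(\theta)g_\theta(Z_v,Z_w)\ge\max_\theta\mathbb Eg_\theta(Z_v,Z_w)-\mathbb E\|\hat\nu_e-\nu_e\|_1.$$
The last term is at most $\sqrt{|\Theta|/n}$. As in Lemma 5, we get $\Delta(U)\le\delta'+\sqrt{|\Theta|/n}$, which is at most $\delta$ for large $n$.

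Treat the tests drawn for $e$ as one more source, located at an endpoint of $e$. Theorem 2 applies with $s'=s+R+1$ and gives (12), hence (3). The final assertion follows as in Section VI-C. □

## Appendix

This appendix proves the two auxiliary facts used in Theorem 2. The first is the correlated sampling of [9]. The second is a variant of an estimate in [8].

**Lemma A.1.** *Let $I_v$, $v\in V$, be nonzero functions from a finite set $\mathcal J$ to $[0,1]$. There are random indices $\ell(v)$ with $I_v(\ell(v))>0$ such that, for all $v,w$,*
$$\mathbb P(\ell(v)=\ell(w))\ge\frac{\sum_j\min(I_v(j),I_w(j))}{\sum_j\max(I_v(j),I_w(j))}.$$

*Proof.* Draw an i.i.d. uniform sequence $(j_n,y_n)$ in $\mathcal J\times[0,1]$. Say that $v$ accepts the $n$th point if $y_n<I_v(j_n)$, and let $\ell(v)$ be the index $j_n$ of the first point it accepts. The displayed ratio is the probability that the first point accepted by $v$ or $w$ is accepted by both. □

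**Lemma A.2.** *Let $Y,Y'$ take values in $[0,1]$, and let $D_j$ be the martingale difference operators of a finite filtration. Then*
$$\sum_j\big|\mathbb E(D_jY)^2-\mathbb E(D_jY')^2\big|\le6\,h(\mathbb E|Y-Y'|).$$

*Proof.* Put $u=\mathbb E|Y-Y'|$, which we may assume is positive. Each $D_j$ is an orthogonal projection. So, for suitable signs $\sigma_j$, the left side equals
$$\mathbb E\Big[(Y-Y')\sum_j\sigma_jD_j(Y+Y')\Big].$$
Burkholder's inequality [20] states that $\|\sum_j\sigma_jD_jF\|_p\le(p-1)\|\sum_jD_jF\|_p$ for $p\ge2$. For $F=Y+Y'$, the sum $\sum_jD_jF$ is a difference of two conditional expectations of $F$, so it is at most $2$ in absolute value.

Since $|Y-Y'|\le1$, Hölder's inequality bounds the display by $2(p-1)u^{1-1/p}$. Take $p=2+\log(1/u)$. Then $(p-1)u=h(u)$ and $u^{-1/p}<3$. □
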